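# On the Limits of Certified Robustness for Max-Margin Ensembles and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The Max-Margin Ensemble (MME) follows the most confident of $N$ base models. Yang et al. (2022) analyzed it for $N=2$ and conjectured that for larger $N$ it benefits from diverse gradients as the Weighted Ensemble (WE) does. In a statistical model, they found that it eventually overtakes WE. We determine how much MME can gain. Let $\rho$ bound the radius that a single base model can attain at two inputs with different labels. Averaging $N$ such models can reach $\rho\sqrt N$. We prove that if gradients of different models have absolute cosine at most $\kappa$, then the radius of MME is at most $2\rho/(1-\kappa)$ for *every* $N$. Under randomized smoothing with noise level $\sigma$, the largest certified radius is $(2+o(1))\sqrt{\rho\sigma}\,(2\ln N)^{1/4}$ for pairwise independent models, and $(2+o(1))\,\sigma\sqrt{\kappa\ln N/(1-\kappa)}$ at pairwise dependence $\kappa>0$. The upper bounds allow nonlinear models, any number of classes and any confidence score. Explicit constructions match all three constants. We also obtain sharp limits for ensembles that consult their $k$ highest-scoring members.

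## 1 Introduction

Combining classifiers is an effective way to enlarge robustness certificates. Yang et al. (2022) trace the improvement to diverse gradients and large confidence margins. They study two protocols: WE averages confidences, and MME copies the prediction with the largest margin. Their robustness conditions for the two nearly coincide for two base models, as do their experimental results for three.

For WE their conditions cover every $N$, and $N$ linear models with orthogonal gradients gain a factor $\sqrt N$. For MME they leave $N>2$ open and conjecture similar behavior (their Appendix B.1.1). They also compare lower bounds under independent, uniformly distributed confidences, and conclude that MME wins for large $N$. Gaussian confidences and dependent models are left as future work (their Appendix D). We therefore ask: *How far can the robustness of MME grow with $N$? Can better base models, or a better measure of confidence, make it compete with averaging?*

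A limit must involve two inputs with different labels, because a constant classifier is perfectly robust at one input. With two inputs, both questions have exact answers.

**Technical Contributions.**

- We prove a ceiling on the radius of MME that does not depend on $N$ (Theorem 1). With orthogonal gradients, no number of models under MME beats four models under WE. For two classes we also give gradient and margin conditions for every $N$ (Proposition 1).
- We bound the smoothing certificate of MME using only pairwise information about the base models (Theorem 2). For independent models this reverses the large-$N$ ranking of MME and WE once both inputs count (Corollary 1).
- We extend the limits to any rule that combines the $k$ highest-scoring models (Theorems 1 and 3).
- We construct ensembles that attain the following values (Theorem 4).

| Base models | Protocol | Optimal radius as $N/k\to\infty$ |
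|---|---|---|
| gradient cosines at most $\kappa$ | MME | $(2+o(1))\,\rho/(1-\kappa)$ |
| orthogonal gradients | top $k$ | $(2+o(1))\,\rho\sqrt k$ |
| pairwise independent | smoothed MME | $(2+o(1))\sqrt{\rho\sigma}\,(2\ln N)^{1/4}$ |
| pairwise dependence $\kappa>0$ | smoothed MME | $(2+o(1))\,\sigma\sqrt{\kappa\ln N/(1-\kappa)}$ |
| independent | smoothed top $k$ | $(2+o(1))\sqrt{k\rho\sigma}\,(2\ln(N/k))^{1/4}$ |

**Related work.** Horváth et al. (2022) explain the benefit of averaging by variance reduction. Petrov et al. (2023) bound how much weighted ensembles can improve Lipschitz-type certificates. Mangal et al. (2023) show that a cascade does not inherit the certificate of the member it selects. None of these determines how the radius of a selecting ensemble scales with $N$.

The closest statistical work concerns sensor networks in which the most informative sensors transmit first (Blum & Sadler, 2008). Braca et al. (2011) prove that a single such transmission gives a consistent test, and bound its error rate when sensors are ordered by log-likelihood. The independent case of our Theorem 4(c) is an order-statistics calculation of that kind. To our knowledge the converse bounds are new. They hold for all scores, for non-identical models and under dependence.

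## 2 Characterizing the Limits of Selection Ensembles

We first treat general ensembles, then smoothed ones, and then compare with WE. Proofs are in Appendix B.

### 2.1 Preliminaries

**Notations.** A base model is a measurable map $f_i$ from $\mathbb R^d$ to a Euclidean space. Its output is usually a confidence vector over $C$ classes, and may also include a gate value. Norms are Euclidean. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $Q=1-\Phi$.

**Ensemble Protocols.**

**Definition 1 ($k$-Selection Ensemble).** Fix real measurable score functions $s_1,\dots,s_N$. At input $x$, rank the models by decreasing $s_i(f_i(x))$, breaking ties by smaller index. Let $S$ be the set of the first $k$. A *$k$-selection ensemble* $\mathcal M$ predicts any measurable function of $S$ and $(f_i(x))_{i\in S}$.

MME has $k=1$, with the gap between the two largest confidences as its score. Cascades are also 1-selection ensembles. So is the Ensemble-after-Smoothing strategy of Yang et al., taken over the smoothed base models.

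**Robust Radius.** Fix inputs $x_0,x_1$ with labels $y_0\ne y_1$. Let $R(\mathcal M)$ be the supremum of those $r$ for which $\mathcal M$ predicts $y_h$ on the open ball of radius $r$ around $x_h$, for both $h=0,1$.

**Randomized Smoothing.** Let $\Pr_h$ refer to the random input $x_h+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$. Put
$$\eta=\max_{h}\Pr\nolimits_h(\mathcal M\ne y_h),\qquad R_\sigma(\mathcal M)=\sigma\max\{Q^{-1}(\eta),0\}.$$
This is the radius that the certificate of Cohen et al. (2019) gives at both inputs with unlimited samples. Yang et al. call this strategy Ensemble-before-Smoothing and use it in their experiments.

### 2.2 Robustness Limits for General Ensemble Models

Let $V_i$ be a subspace, with orthogonal projection $\Pi_i$, such that $f_i(x)=f_i(\Pi_ix)$ for all $x$. For a differentiable model one can take the span of all its gradients.

**Definition 2 (Resolution and Diversity).** The base models have *resolution $\rho$* if $\|\Pi_i(x_0-x_1)\|\le2\rho$ for all $i$. They are *$\kappa$-diverse* if $|\langle u,v\rangle|\le\kappa\|u\|\|v\|$ for all $u\in V_i$, $v\in V_j$ and $i\ne j$.

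The resolution is the single-model benchmark. No classifier that depends only on $\Pi_ix$ has $R>\frac12\|\Pi_i(x_0-x_1)\|$, and a linear one attains this value.

**Theorem 1 (Limit under Gradient Diversity).** *Let the base models be $\kappa$-diverse with resolution $\rho$, and let $(2k-1)\kappa<1$. Suppose each $s_i\circ f_i$ is continuous or takes finitely many values. Then every $k$-selection ensemble satisfies*
$$R(\mathcal M)\le\frac{2\rho\sqrt k}{1-(2k-1)\kappa}.$$
*In particular, $R(\mathcal M_{\rm MME})\le2\rho/(1-\kappa)$ for every $N$.*

Two linear models with gradient cosine $-\kappa$ already gain a factor $\sqrt{2/(1-\kappa)}$. Thus *any number of models can at most square the gain of two*. Smoothing a base model preserves $V_i$ and makes its confidences continuous, so the theorem also bounds the true radius of Ensemble-after-Smoothing.

For two classes there is a local version that needs no subspaces. Let $m_i=(f_i)_{y_0}-(f_i)_{y_1}$, and define
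$$I(r)=\min_{j}\max_{w}\Big[m_j(x_0)+\sum_iw_im_i(x_0)-r\Big\|\nabla m_j(x_0)+\sum_iw_i\nabla m_i(x_0)\Big\|\Big],$$
where $w$ ranges over probability vectors.

**Proposition 1 (Gradient and Margin Conditions for $N$ Models).** *Let $C=2$, and let every confidence have a $\beta$-Lipschitz gradient.*

- *(Sufficient Condition) If $I(r)>2\beta r^2$, then MME predicts $y_0$ within distance $r$ of $x_0$.*
- *(Necessary Condition) If MME predicts $y_0$ within distance $r$ of $x_0$, then $I(r)\ge-2\beta r^2$.*

For $N=2$ this is the quantity of Yang et al. For larger $N$, MME behaves like a weighted ensemble in which *the attacker places half of the weight on one model*. Suppose the gradients at $x_0$ have norm $\gamma$ and cosines at least $-\kappa$, and the margins are at most $\gamma\rho$. Projecting on $\nabla m_j(x_0)$ gives $I(r)\le\gamma(2\rho-(1-\kappa)r)$, whatever $N$ is.

### 2.3 Robustness Limits for Smoothed Ensemble Models

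Let $Z_i$ be the output of $f_i$ on the noisy input. We use two conditions on these outputs, with parameters $a=\rho/\sigma>0$ and $\kappa\in[0,1)$. For all measurable $A,B$, both values of $h$, and $i\ne j$:
$$\Pr\nolimits_{1-h}(Z_i\in A)\ge\Phi\big(\Phi^{-1}(\Pr\nolimits_h(Z_i\in A))-2a\big),\tag{A1}$$
$$\Pr\nolimits_h(Z_i\in A,\ Z_j\in B)\le\big(\Pr\nolimits_h(Z_i\in A)\Pr\nolimits_h(Z_j\in B)\big)^{1/(1+\kappa)}.\tag{A2}$$

Condition (A1) says that no post-processing of one model has signed certificates at $x_0$ and $x_1$ summing to more than $2\rho$. It is the Gaussian differential privacy inequality of Dong et al. (2022). Condition (A2) limits transferability, and for $\kappa=0$ it is pairwise independence. Resolution $\rho$ implies (A1), and $\kappa$-diversity implies (A2) (Appendix A). Both conditions can also hold when the gradients of each model span the whole space.

**Theorem 2 (Limit for Smoothed MME).** *Under (A1) and (A2), every 1-selection ensemble satisfies*
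$$\frac{R_\sigma(\mathcal M)^2}{\sigma^2}\le\frac4{1-\kappa}\left(\kappa\ln N+a\sqrt{\frac{2(1+\kappa)}{1-\kappa}\ln N}\right)+\frac{28(1+a)^2}{(1-\kappa)^2}.$$

The proof picks a score threshold so high that a model exceeding it is usually the only one to do so. By (A1), such a model is wrong at one of the inputs with appreciable probability, and no other model overrules it.

**Theorem 3 (Limit for Smoothed $k$-Selection).** *Suppose that one of the following holds.*

1. *Condition (A1) holds, and $Z_1,\dots,Z_N$ are independent at each of the two inputs.*
2. *The models have resolution $\rho$, and $\|\sum_iv_i\|^2\ge\lambda\sum_i\|v_i\|^2$ for all $v_i\in V_i$, where $\lambda>0$. In this case set $a=\rho/(\sigma\sqrt\lambda)$.*

*Then every $k$-selection ensemble satisfies*
$$\frac{R_\sigma(\mathcal M)^2}{\sigma^2}\le4ak\sqrt{2\ln(N/k)}+90k(1+a)^2.$$

Case 2 allows strongly correlated models, including the correlated Gaussian margins of linear classifiers.

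### 2.4 Additional Properties of Selection Ensembles

**Corollary 1 (Comparison of WE and MME).** *Fix $C$, $a$ and $\mu>0$. Let the outputs be pairwise independent confidence vectors satisfying (A1). Suppose $\mathbb E_h[(Z_i)_{y_h}-(Z_i)_y]\ge\mu$ for all $i$, $h$ and $y\ne y_h$. Then, with equal weights and as $N\to\infty$,*
$$R_\sigma(\mathcal M_{\rm MME})=O\big(\sigma(\ln N)^{1/4}\big),\qquad R_\sigma(\mathcal M_{\rm WE})\ge(1-o(1))\,\sigma\sqrt{2\ln N}.$$
*For independent outputs, $R_\sigma(\mathcal M_{\rm WE})\ge(1-o(1))\,\sigma\mu\sqrt N$.*

**Uniform Confidences.** The comparison of Yang et al. concerns one input, and Corollary 1 shows that the advantage they find cannot hold at both. With two classes the reason is simple. Let the confidences for $y_0$ be i.i.d. at each input, with laws that do not depend on $N$, and uniform on $[p,q]$ at $x_0$ with $p+q>1$. By (A1), their law at $x_1$ has the same support. The largest and smallest confidences therefore tend to $q$ and $p$ at $x_1$ too. So MME misclassifies the noisy $x_1$ with probability tending to one.

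## 3 Ensembles That Attain the Limits

For a unit vector $g$, the *linear model* with direction $g$ has confidences $\frac12(1\pm\tanh(\omega\langle g,x\rangle))$ for $y_0$ and $y_1$, where $\omega>0$. Given linearly independent directions $g_i$, we take $x_1=-x_0$ with $\langle g_i,x_0\rangle=\rho$ for all $i$. The resolution is then $\rho$, and each model has $R=R_\sigma=\rho$.

For orthonormal directions, both radii of the equally weighted WE tend to $\rho\sqrt N$ as $\omega\to0$. This is because $\tanh(\omega t)/\omega\to t$ locally uniformly. The predictions of MME do not depend on $\omega$.

**Theorem 4 (Tightness).** *Fix $\rho,\sigma>0$.*

*(a) For every $\kappa\in[0,1)$ and $N=2^n$, there are $\kappa$-diverse linear models with*
$$R(\mathcal M_{\rm MME})\ge\frac{2\rho}{\sqrt{(1-\kappa)^2+(1-\kappa^2)/n}}.$$

*(b) For orthonormal linear models and $N/k\to\infty$, there are $k$-selection ensembles with $R\ge(2-o(1))\rho\sqrt k$. There are also $k$-selection ensembles with $R_\sigma^2\ge(4-o(1))\,k\rho\sigma\sqrt{2\ln(N/k)}$.*

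*(c) For every $\lambda\in(0,1]$, there are linear models as in case 2 of Theorem 3 with*
$$R_\sigma(\mathcal M_{\rm MME})^2\ge(4-o(1))\,\rho\sigma\sqrt{2\ln N/\lambda}.$$
*For $\lambda=1$ their outputs are independent.*

*(d) For every $\kappa\in(0,1)$ and all large $N$, there are two-class models satisfying (A1) and (A2) with*
$$R_\sigma(\mathcal M_{\rm MME})^2\ge(4-o(1))\,\sigma^2\frac{\kappa}{1-\kappa}\ln N.$$

In (a), every gradient has many neighbors that oppose it. In (d), each model alone is nearly uninformative, but almost every confident error is overruled by a slightly more confident correct answer. The proofs are in Appendix C.

## 4 Conclusion

Selecting and averaging behave alike for two models and very differently for many. Averaging can gain $\sqrt N$. Selecting gains at most a constant under gradient diversity, and its smoothing certificate grows at most like $(\ln N)^{1/4}$ for independent models. No training method or recalibration can exceed these limits while the stated conditions hold.

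Theorems 2 and 3 bound the standard certificate, and the true radius of the smoothed classifier may be larger. The example in Theorem 4(d) satisfies (A2) but is not $\kappa$-diverse. We leave open whether $\kappa$-diverse models of fixed resolution can reach order $\sqrt{\ln N}$.

## References

- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- R. S. Blum and B. M. Sadler. Energy efficient signal detection in sensor networks using ordered transmissions. *IEEE Trans. Signal Processing*, 2008.
- P. Braca, S. Marano, and V. Matta. Asymptotic properties of one-bit distributed detection with ordered transmissions. arXiv:1103.5142, 2011.
- J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. Royal Statistical Society B*, 2022.
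- M. Z. Horváth, M. N. Müller, M. Fischer, and M. Vechev. Boosting randomized smoothing with variance reduced classifiers. *ICLR*, 2022.
- R. Mangal et al. On the perils of cascading robust classifiers. *ICLR*, 2023.
- E. Nelson. The free Markoff field. *J. Functional Analysis*, 1973.
- A. Petrov, F. Eiras, A. Sanyal, P. H. S. Torr, and A. Bibi. Certifying ensembles: A general certification theory with $\mathcal S$-Lipschitzness. *ICML*, 2023.
- J. A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Information Theory*, 2004.
- Z. Yang, L. Li, X. Xu, B. Kailkhura, T. Xie, and B. Li. On the certified robustness for ensemble models and beyond. *ICLR*, 2022. arXiv:2107.10873.

## A Background: Gaussian Inequalities

**Shifts** (Neyman–Pearson; see Cohen et al., 2019). If $X\sim\mathcal N(v,\sigma^2I)$, $X'\sim\mathcal N(v',\sigma^2I)$ and $\|v-v'\|\le2a\sigma$, then $\Pr(X'\in A)\ge\Phi(\Phi^{-1}(\Pr(X\in A))-2a)$. Applied within $V_i$, this derives (A1) from resolution $\rho$.

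**Hypercontractivity** (Nelson, 1973). Let $X,Y$ be jointly Gaussian vectors such that linear functionals of $X$ and of $Y$ have correlation at most $\kappa$. Then $\mathbb E[F(X)G(Y)]\le\|F(X)\|_{1+\kappa}\|G(Y)\|_{1+\kappa}$. Applied to indicators, this derives (A2) from $\kappa$-diversity.

**Tails.** Integrating the Mills ratio bounds $t\le\varphi(t)/Q(t)\le t_++1$ gives, for $\Delta\ge0$,
$$e^{-D(u)}\le\frac{Q(u+\Delta)}{Q(u)}\le e^{-\Delta u},\qquad D(u):=\Delta u_++\Delta^2/2+\Delta.\tag{1}$$
Also, $Q^{-1}(p)^2=(2+o(1))\ln(1/p)$ as $p\to0$, and $Q(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. Hence, if $\eta\le1/2$,
$$R_\sigma^2/\sigma^2\le2\ln\frac1{2\eta}.\tag{2}$$
If $\eta>1/2$, then $R_\sigma=0$. Below we always take $\Delta=2a$.

## B Detailed Analysis and Proofs in Section 2

### B.1 Proofs for General Ensemble Models

*Proof of Theorem 1.* We perturb $x_0$ and $x_1$ so that the same models are selected and produce the same outputs. Put $z=(x_0+x_1)/2$, so that $\|\Pi_i(x_h-z)\|\le\rho$. Define
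$$\alpha=1-(k-1)\kappa,\qquad\kappa'=k\kappa/\alpha<1,\qquad r_*=\rho\,\frac{1+\kappa'}{1-\kappa'}.$$
Then $\rho+\kappa'(r_*+\rho)=r_*$ and $r_*+\rho=2\rho\alpha/(1-(2k-1)\kappa)$.

Let $t_i$ be the maximum of $s_i(f_i(z+u))$ over $u\in V_i$ with $\|u\|\le r_*$, attained at $u_i$. Let $S$ consist of the first $k$ indices when ranked by $t_i$, with ties broken by smaller index.

Fix $h$. For $j\in S$ put $w_j=u_j-\Pi_j(x_h-z)$, so that $\|w_j\|\le r_*+\rho$. We use a coherence estimate familiar from sparse approximation (Tropp, 2004). On $\prod_{j\in S}V_j$ with the norm $\max_j\|v_j\|$, the linear map
$$(v_j)_{j\in S}\mapsto\Big(\sum_{l\in S\setminus\{j\}}\Pi_jv_l\Big)_{j\in S}$$
has norm at most $(k-1)\kappa<1$. So there are $v_j\in V_j$ with $\|v_j\|\le(r_*+\rho)/\alpha$ such that $\delta_h=\sum_{j\in S}v_j$ satisfies $\Pi_j\delta_h=w_j$ for all $j\in S$. Moreover,
$$\|\delta_h\|^2=\sum_{j\in S}\langle v_j,w_j\rangle\le\frac{k(r_*+\rho)^2}{\alpha}\le\frac{4\rho^2k}{(1-(2k-1)\kappa)^2}.$$

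At $x_h+\delta_h$, each model $j\in S$ outputs $f_j(z+u_j)$ and has score $t_j$. For $i\notin S$,
$$\|\Pi_i(x_h+\delta_h-z)\|\le\rho+\kappa'(r_*+\rho)=r_*,$$
so model $i$ has score at most $t_i$. Thus $S$ is selected, and its outputs do not depend on $h$. It follows that $\mathcal M(x_0+\delta_0)=\mathcal M(x_1+\delta_1)$, and one of these predictions is wrong. ∎

*Proof of Proposition 1.* Let
$$T=\min_jm_j+\max_im_i=\min_j\max_w\Big(m_j+\sum_iw_im_i\Big).$$
MME predicts $y_0$ where $T>0$ and $y_1$ where $T<0$. Each $m_i$ has a $2\beta$-Lipschitz gradient. Replacing every $m_i$ by its linearization at $x_0$ therefore changes $T$ by at most $2\beta r^2$ on the closed ball of radius $r$.

For fixed $j$, the linearized expression is affine in the perturbation and in $w$. By the minimax theorem, the minimum of the linearized $T$ over the ball is $I(r)$. Hence $|\min T-I(r)|\le2\beta r^2$. Both claims follow, since $T$ is continuous. ∎

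### B.2 A Threshold Lemma

Adjoin independent uniform variables $U_1,\dots,U_N\in[0,1]$, independent of the noise. They serve only to split ties in the analysis.

**Lemma 1 (Active Models).** *For every $m\in(0,N]$ there are events $A_i$, each determined by $(Z_i,U_i)$, with the following properties. Call model $i$ active on $A_i$. The active models always form an initial segment of the ranking, and $\max_h\sum_i\Pr_h(A_i)=m$.*

*Proof.* Let $X_i=s_i(Z_i)$. Let $\nu$ be the average of the $2N$ laws of these scores under $\Pr_0$ and $\Pr_1$, and let $F$ be its distribution function. Define
$$K_i=F(X_i-)+\big(F(X_i)-F(X_i-)\big)\frac{N-i+U_i}{N}\in[0,1].$$
If $i$ precedes $j$ in the ranking, then $K_i\ge K_j$. So $\{i:K_i>t\}$ is an initial segment for every $t$.

Under either law, $K_i$ has no atoms. When $X_i$ is an atom of $\nu$, this is due to $U_i$. Otherwise it follows from $\nu\{x:F(x-)=F(x)=c\}=0$, since the law of $X_i$ is at most $2N\nu$. Hence $\max_h\sum_i\Pr_h(K_i>t)$ decreases continuously from $N$ to $0$ on $[0,1]$. Take $A_i=\{K_i>t\}$ for a suitable $t$. ∎

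The function $p\mapsto\Phi(\Phi^{-1}(p)-\Delta)=Q(Q^{-1}(p)+\Delta)$ is increasing and convex, and $p\mapsto p^{1/(1+\kappa)}$ is concave. By conditioning on the $U_i$ and applying Jensen's inequality, (A1) and (A2) extend to events determined by $(Z_i,U_i)$.

### B.3 Proofs for Smoothed Ensemble Models

*Proof of Theorem 2.*

**Choice of threshold.** Let $\ell(u)=-\ln Q(u)$. Choose $u>0$ with
$$(1-\kappa)\ell(u)=\ln8+(1+\kappa)\ln N+\kappa D(u).\tag{3}$$
Such a $u$ exists: the left side is smaller at $0$ and grows quadratically, while the right side grows linearly. Put $m=2NQ(u)$ and $b=NQ(u)e^{-D(u)}$. Then (3) says that $4m=(b/N^2)^\kappa$. Apply Lemma 1 with this $m$. By symmetry, assume $\sum_i\Pr_0(A_i)=m$.

**Confident errors occur.** Let $Y_i$ be the label that the ensemble would predict if model $i$ were selected. It is a function of $Z_i$. We claim that for some $h$ the events $B_i=A_i\cap\{Y_i\ne y_h\}$ satisfy
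$$b':=\sum_i\Pr\nolimits_h(B_i)\ge b.$$
If $\sum_i\Pr_0(A_i,Y_i\ne y_0)\ge m/2$, take $h=0$. Otherwise $\sum_i\Pr_0(A_i,Y_i=y_0)\ge NQ(u)$. Then (A1), convexity and (1) give
$$\sum_i\Pr\nolimits_1(A_i,Y_i=y_0)\ge NQ(u+\Delta)\ge b,$$
and we take $h=1$.

**They are seldom overruled.** If $B_j$ occurs and no other model is active, then $j$ is selected and the ensemble errs. These events are disjoint for different $j$. With $\theta=1/(1+\kappa)\ge1/2$, condition (A2) and Hölder's inequality give
$$\eta\ge b'-\sum_{i\ne j}\Pr\nolimits_h(B_j\cap A_i)\ge b'-N^{2(1-\theta)}(b'm)^\theta=b'\left[1-\Big(\frac{N^{2\kappa}m}{(b')^\kappa}\Big)^\theta\right].$$
The inner fraction is at most $1/4$, so $\eta\ge b/2$. By (3),
$$\ln\frac1{2\eta}\le\ell(u)+D(u)-\ln N=\frac{\ln8+2\kappa\ln N+D(u)}{1-\kappa}.\tag{4}$$

**Estimating $u$.** Let $u_0^2=\frac{2(1+\kappa)}{1-\kappa}\ln N$. From $u^2\le2\ell(u)$ and (3),
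$$u^2\le\frac{2\Delta}{1-\kappa}u+u_0^2+\frac{(\Delta+2.1)^2}{1-\kappa},\qquad\text{so}\qquad u\le u_0+\frac{3\Delta+2.1}{1-\kappa}.$$
Thus $D(u)\le\Delta u_0+(3.5\Delta^2+3.1\Delta)/(1-\kappa)$. Substituting into (4) and (2), with $\Delta=2a$, gives
$$\frac{R_\sigma^2}{\sigma^2}\le\frac{4\kappa\ln N+4au_0}{1-\kappa}+\frac{4.2+12.4a+28a^2}{(1-\kappa)^2}.$$
The last numerator is at most $28(1+a)^2$. ∎

*Proof of Theorem 3.* Let $t=\sqrt{2\ln(N/k)}$ and $B=4akt+90k(1+a)^2$. In case 1 we prove the slightly stronger bound
$$\eta\ge e^{-B/2}.\tag{5}$$
We may assume $\eta\le1/2$.

**Choice of threshold.** Apply Lemma 1 with $m=\min\{N,8k\}$, and assume by symmetry that $\sum_i\Pr_0(A_i)=m$. Under $\Pr_0$, fewer than $k$ models are active with probability at most $1/4$. Indeed, this probability is zero if $m=N$, and otherwise it is at most $8k/(7k)^2$ by Chebyshev's inequality. Hence the event
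$$G=\{\text{at least }k\text{ models are active and }\mathcal M=y_0\}$$
has $\Pr_0(G)\ge1/4$. Let $H=\{i:\Pr_1(A_i)>1/2\}$, so that $|H|\le16k$.

**Change of measure.** By (A1), the two laws of $Z_i$ are mutually absolutely continuous. Let $\Lambda_i$ be the log-likelihood ratio of the law under $\Pr_0$ to the law under $\Pr_1$, evaluated at $Z_i$.

Fix a $k$-set $S$, and let $G_S$ be the part of $G$ on which $S$ is selected. Let $E_S$ be the event that all models in $S$ are active, that they precede all models in $H\setminus S$, and that the ensemble's rule applied to $S$ and its outputs returns $y_0$. This event depends only on the models in $S\cup H$. It satisfies
$$E_S\cap\bigcap_{i\notin S\cup H}A_i^c\ \subseteq\ G_S\ \subseteq\ E_S.$$
Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, independence gives
$$\Pr\nolimits_1(G_S)\ge e^{-16k}\Pr\nolimits_1(E_S)\ge e^{-16k}\,\mathbb E_0\Big[\mathbf 1_{G_S}\exp\Big(-\sum_{i\in S\cup H}\Lambda_i\Big)\Big].$$
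Sum over $S$ and apply Jensen's inequality. With $S$ now denoting the random selected set,
$$\eta\ge\Pr\nolimits_1(G)\ge\tfrac14e^{-16k}\exp\Big(-\mathbb E_0\Big[\sum_{i\in S\cup H}\Lambda_i\ \Big|\ G\Big]\Big).\tag{6}$$

**Bounding the likelihood ratios.** Put $c=\Delta^2/2+\Delta$ and $\xi_i=(\Lambda_i-c)_+/\Delta$. Let $v>0$, and suppose $\Pr_0(\xi_i>v)=Q(u)>0$. By (A1), (1) and the definition of $\Lambda_i$,
$$e^{-c-\Delta u_+}Q(u)\le\Pr\nolimits_1(\xi_i>v)\le e^{-c-\Delta v}Q(u).$$
So $u\ge v$, which means $\Pr_0(\xi_i>v)\le Q(v)$. Consequently $\mathbb E_0(\xi_i-v)_+\le\varphi(v)\le0.4e^{-v^2/2}$ for all $v\ge0$. Now
$$\sum_{i\in S\cup H}\Lambda_i\le17kc+\Delta kt+\Delta\Big(\sum_{i=1}^N(\xi_i-t)_++\sum_{i\in H}\xi_i\Big).$$
The term in parentheses is nonnegative and has mean at most $6.8k$. Its conditional mean given $G$ is therefore at most $27.2k$. By (6),
$$2\ln(1/\eta)\le2\ln4+32k+4akt+68ka^2+176.8ka\le B.$$
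This proves (5), and case 1 follows from (2).

**Case 2.** Write each $\Pi_i\varepsilon$ in an orthonormal basis of $V_i$ and stack the coordinates. By assumption, the covariance of the resulting vector is at least $\lambda\sigma^2I$. It therefore has the law of $W+\sigma\sqrt\lambda\,W'$, where $W$ and $W'$ are independent Gaussian vectors and $W'$ is standard.

The law of $W$ does not depend on $h$. Given $W$, the outputs are independent and satisfy (A1) with $a=\rho/(\sigma\sqrt\lambda)$. By (5), the two conditional error probabilities sum to at least $e^{-B/2}$. Averaging over $W$ gives $2\eta\ge e^{-B/2}$, and (2) completes the proof. ∎

*Proof of Corollary 1.* The bound for MME is Theorem 2 with $\kappa=0$. For WE, the margin against each wrong class is an average of $N$ variables in $[-1,1]$, with mean at least $\mu$. Chebyshev's inequality and a union bound give $\eta\le C/(N\mu^2)$. Under independence, Hoeffding's inequality gives $\eta\le Ce^{-N\mu^2/2}$. ∎

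## C Proof of Theorem 4

For linear models, MME predicts $y_0$ whenever $\max_i\langle g_i,x\rangle+\min_i\langle g_i,x\rangle>0$, and $y_1$ whenever this sum is negative. By symmetry, it suffices to consider $x_0$ in (a) and (c).

**(a)** Take unit vectors $u_0,u_1\in\mathbb R^2$ with inner product $-\kappa$. For $w\in\{0,1\}^n$, let $g_w=u_{w_1}\otimes\dots\otimes u_{w_n}$. These vectors are linearly independent. Words at Hamming distance $l\ge1$ give inner product $(-\kappa)^l$, so the models are $\kappa$-diverse. If $\bar g_w$ is the average of $g_v$ over the $n$ neighbors $v$ of $w$, then
$$\|g_w+\bar g_w\|^2=1-2\kappa+\frac1n+\Big(1-\frac1n\Big)\kappa^2=(1-\kappa)^2+\frac{1-\kappa^2}n.$$

Suppose MME errs at $x_0+\delta$, and let $w$ minimize $\langle g_w,x_0+\delta\rangle$. Then $\langle g_w+g_v,x_0+\delta\rangle\le0$ for every $v$. Averaging over the neighbors gives $2\rho+\langle g_w+\bar g_w,\delta\rangle\le0$. The Cauchy–Schwarz inequality proves the claim.

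**(b)** Score each model by its confidence for $y_0$. Predict $y_0$ if the $k$-th largest $\langle g_i,x\rangle$ exceeds a threshold $\tau$, and $y_1$ otherwise. For $|\tau|<\rho$,
$$R=\min\big\{\sqrt k\,(\rho+\tau),\ \sqrt{N-k+1}\,(\rho-\tau)\big\}.$$
Equating the two terms gives $R=2\rho/\big(k^{-1/2}+(N-k+1)^{-1/2}\big)=(2-o(1))\rho\sqrt k$.

For the smoothed claim, put $L=\ln(N/k)$ and choose $u$ with $NQ(u)=kL$. Then $u=(1+o(1))\sqrt{2L}$. Take $\tau=\sigma(u+a)$, where $a=\rho/\sigma$.

At $x_0$, the number of models exceeding $\tau$ is binomial with mean $kL$. By the Chernoff bound, the error probability is at most $e^{-kL/8}$ once $L\ge2$. At $x_1$, by (1), it is at most
$$\binom NkQ(u+2a)^k\le\big(eLe^{-2au}\big)^k.$$
Hence $\ln(1/\eta)\ge(2-o(1))\,ak\sqrt{2L}$, which gives the claim.

**(c)** Let $e_0,\dots,e_N$ be orthonormal, and put $g_i=(-1)^i\sqrt{1-\lambda}\,e_0+\sqrt\lambda\,e_i$. The Gram matrix is at least $\lambda I$. With $a=\rho/(\sigma\sqrt\lambda)$,
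$$\frac{\langle g_i,x_0+\varepsilon\rangle}{\sigma\sqrt\lambda}=a+(-1)^iW+G_i,$$
where the $G_i$ are independent standard normal variables, independent of $W$.

Let $P$ be a parity class on which $(-1)^iW=|W|$. The sum of the largest and smallest of the displayed values is at least $2a+\max_{i\in P}G_i+\min_iG_i$. Choose $u$ with $NQ(u)=\ln N$. By (1), for large $N$,
$$\eta\le(1-Q(u))^{\lfloor N/2\rfloor}+NQ(u+2a)\le N^{-1/3}+e^{-2au}\ln N.$$
Since $u=(1+o(1))\sqrt{2\ln N}$, we obtain $\ln(1/\eta)\ge(2-o(1))\,a\sqrt{2\ln N}$.

**(d)** We use a geometric ladder of confidence levels, in the spirit of lower bounds for the ODD-MAX-BIT function (Beigel, 1994). Let $n$ be the largest integer with
$$(2^{n+1}N)^{(1-\kappa)/(1+\kappa)}\le N-1.\tag{7}$$
Then $2^n=\Theta(N^{2\kappa/(1-\kappa)})$.

**Construction.** Work in $\mathbb R^2$, with $x_0=-x_1=(\sigma Q^{-1}(2^{-n}),0)$. Let $Y=y_0$ if the first coordinate is positive and $Y=y_1$ otherwise. Let $\bar Y$ be the other label.

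Partition the second coordinate into intervals that encode a triple $(T,I,J)$ with the following law under the noise. The pair $(I,J)$ is uniform over ordered pairs of distinct indices. Independently, $\Pr(T=t)=2^{-t-1}$ for $0\le t<n$, and $\Pr(T=n)=2^{-n}$.

Write $(y,t)$ for the confidence vector that favors $y$ with margin $t/(n+1)$. Call the output with $t=0$ *silent*. Model $J$ outputs $(\bar Y,T)$. Model $I$ outputs $(Y,T+1)$ if $T<n$, and is silent if $T=n$. All other models are silent.

MME predicts $Y$ whenever $T<n$. Hence $\eta\le2^{1-n}$, which gives the stated radius. It remains to verify the two conditions. At either input, a given model produces a given output of level $t\ge1$ with probability between $2^{-t-1}/N$ and $2^{-t}/N$. It is non-silent with probability at most $2/N$.

**Condition (A1).** Taken for both values of $h$, the condition is unchanged when $A$ is replaced by its complement. So assume that $A$ excludes the silent output. Then $p=\Pr_h(Z_i\in A)\le2/N$ and $\Pr_{1-h}(Z_i\in A)\ge p/2$. By (1), for large $N$,
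$$Q(Q^{-1}(p)+2a)\le p\,e^{-2aQ^{-1}(2/N)}\le p/2.$$

**Condition (A2).** Let $\theta=1/(1+\kappa)<1$. Let $p\le q$ be the two marginal probabilities, and assume $p>0$.

- *Neither set contains the silent output.* Both events can occur only if $\{I,J\}=\{i,j\}$. Given that one model has a specified non-silent output, its partner is uniform among the other models. So the joint probability is at most $p/(N-1)$. Since $p\ge2^{-n-1}/N$, (7) gives $p/(N-1)\le p^{2\theta}\le(pq)^\theta$.
- *Exactly one set contains it.* Then $p\le2/N$ and $q\ge1-2/N$. For large $N$, the joint probability is at most $p\le(pq)^\theta$.
- *Both sets contain it.* Put $s=(1-p)+(1-q)\le4/N$. The partner bound, applied to the complements, shows that the joint probability is at most $1-s+s/(N-1)$. On the other hand, $(pq)^\theta\ge(1-s)^\theta\ge1-\theta s/(1-s)$. This is at least the former bound for large $N$, because $\theta<1$. ∎
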